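# Which Memories Guarantee Locality in Test-Time Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online test-time training (TTT) fits a model to the recent frames of a video before predicting on the current one. Wang et al. (2025) found that it can beat an offline oracle fitted to the whole video, and called this advantage *locality*. We ask which ways of remembering past frames guarantee that online never loses, and how badly the others can fail. For training to convergence, we give an exact formula for the worst-case ratio of online to offline loss under every bounded stationary weighting of the past. The ratio is 1 precisely for renewal sequences, and it is exactly $k$ for a sliding window of $k$ frames. We also characterize all time-varying memories that never lose. With a buffer of $k$ frames, they must pay a factor $1+\frac12+\dots+\frac1k$ in variance, and periodically emptying the buffer attains this bound. For one gradient step per frame on smooth convex losses, we determine the ratio of every finite, nonincreasing weighting up to absolute constants. A sliding window then has ratio $\Theta(\sqrt k)$, already on a two-dimensional scene that rotates arbitrarily slowly.

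## 1 Introduction

A model that keeps learning after deployment has to decide what to do with its past. For video streams, Wang et al. (2025) keep two things. The parameters carry over from frame to frame, which they call *implicit memory*. The last $k$ frames are stored for training, which they call *explicit memory*. In their experiments, this online method outperforms a single model trained on the entire test video.

This paper asks whether that outcome can be guaranteed. Which memories make online TTT at least as good as the offline oracle on *every* video?

Suppose first that the self-supervised and main losses agree, and that training converges. With $k=1$, online cannot lose, because each frame gets its own best model. With $k=\infty$, it cannot lose either, by the be-the-leader lemma (Kalai and Vempala, 2005). One might expect the same for every window in between. In fact, **a window of $k$ frames can lose by a factor of exactly $k$**.

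Many other ways of forgetting are harmless, including exponential and power-law decay. We call a memory *safe* if it never loses. We prove that **a memory is safe exactly when it forgets whole past objectives**: each training objective must consist of the current loss plus nonnegative shares of earlier objectives, with none shared out more than once in total. A sliding window breaks this rule by removing one frame from inside an objective. For safe memories, we also obtain a lower bound on locality for the main task under noisy self-supervision. It has no bias term and needs no temporal smoothness.

In practice, online TTT takes only one gradient step per frame. This limits how fast the model moves, and **the worst case falls from $k$ to order $\sqrt k$**. Table 1 collects these results.

| Training | Memory | Worst-case online / offline |
|---|---|---|
| To convergence | Exponential or power-law weights | $1$ |
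| | Sliding window of $k$ frames | $k$ |
| | Finite window with any fixed weights, of total $K$ | $K$ |
| | Buffer emptied every $k$ frames | $1$ |
| | Older half of the buffer dropped at once | at most $2$ |
| One step per frame | Current frame only | $1$ |
| | Sliding window of $k$ frames | $\Theta(\sqrt k)$ |
| | Half the weight on the current frame, the rest uniform | $O(1)$ |

*Table 1. Total weight is measured in units of the current frame's weight. The one-step rows concern convex $L$-smooth losses and step size $1/L$, and allow an additive term for initialization.*

The closest prior work is by Schneider and Vodrahalli (2024). They show that mean-based learners, such as Hedge, suffer regret at least $1/18-o(1)$ per round when run on a sliding window. The observation that a flat window can lose to a fixed model is thus due to them and, for a narrower class of learners, to Zapechelnyuk (2008). Our learner is stronger, since it trains on the current frame before predicting. For this learner we find the exact size of the failure, characterize the weightings that avoid it, and treat gradient updates.

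## 2 Related Work

### 2.1 Online Learning with Limited Memory

Discounting and restarting are standard remedies for changing data. Jacobsen and Cutkosky (2024) prove optimal dynamic regret for discounted linear regression. Foster and Hart (2018) combine discounting with a long window to obtain small additive regret on bounded data. Schneider and Vodrahalli (2024) show that restarts, and averages over restarts, have optimal regret under bounded recall. The safety of exponential discounting and of restarts follows from the usual be-the-leader argument, and we do not claim it as new. We determine how far that argument extends and prove that no better guarantee is possible.

Hazan, Singh and Zhang (2017) analyze gradient descent on a window average, with a performance measure that is itself defined through the window average. We evaluate on the current frame. Theorem 4 measures the difference this makes.

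### 2.2 Test-Time Training

TTT with self-supervision was proposed by Sun et al. (2020). The theorem of Wang et al. (2025) bounds the excess loss of a window over the best model for the current frame, by a bias term of order $k^2$ and a variance term of order $1/k$. It does not involve the offline oracle, so it does not say which method wins. More recent theory treats recovery from distribution shift (Zhou et al., 2026) and Bayes-optimal adaptation to a prompt (Wakayama, 2026). We know of no earlier characterization of the memories that guarantee locality.

## 3 Background: Online TTT

A video of $T$ frames gives main-task losses $\ell_1,\dots,\ell_T:\Theta\to[0,\infty)$. Unless stated otherwise, the set of models $\Theta$ and the losses are arbitrary. We put $\ell_t=0$ for $t\le0$. If the online method predicts with $\theta_t$ on frame $t$, write

$$
\mathrm{ON}=\sum_{t=1}^T\ell_t(\theta_t),\qquad \mathrm{OFF}=\inf_{u\in\Theta}\sum_{t=1}^T\ell_t(u).
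$$

Locality is the difference $\mathrm{OFF}-\mathrm{ON}$.

**Memory.** A *memory* is a lower triangular $T\times T$ matrix $W\ge0$ with $W_{tt}=1$. Training to convergence means

$$
\theta_t\in\arg\min_\theta S_t(\theta),\qquad S_t=\sum_{s\le t}W_{ts}\,\ell_s. \tag{1}
$$

We assume that minimizers exist, and allow ties to be broken arbitrarily. Let $K_t=\sum_sW_{ts}$. A memory is *stationary* if $W_{ts}=w_{t-s}$ for a bounded sequence $w=(w_0,w_1,\dots)$. The sliding window has $w_j=1$ for $j<k$ and $w_j=0$ afterwards.

Stationary memories also describe implicit memory in the simplest case. Let $\ell_t(\theta)=\frac12\|\theta-x_t\|^2$, and take one gradient step of size $1-\lambda$ per frame, with $0<\lambda<1$. Up to an initial transient, this is (1) with $w_j=\lambda^j$. Stepping on the window average instead gives the convolution of $(\lambda^j)$ with the sliding window.

**Self-supervision.** As in Wang et al. (2025), the self-supervised gradient differs from the main-task gradient by noise. Training therefore sees

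$$
\tilde\ell_t(\theta)=\ell_t(\theta)-\langle\delta_t,\theta\rangle, \tag{2}
$$

where we take the $\delta_t$ to be independent, with $\mathbb E\delta_t=0$ and $\mathbb E\|\delta_t\|^2=\sigma^2$. Safety and worst-case ratios are defined at $\sigma=0$, so no failure below comes from a poor self-supervised task. Noise is the reason to use memory at all, and it enters in Theorems 2(b) and 3.

## 4 Results

### 4.1 Stationary Memories

**Notations.** Let $\rho(w)\in[1,\infty]$ be the least $\rho$ such that $\mathrm{ON}\le\rho\cdot\mathrm{OFF}$ for all $T$, $\Theta$, losses and choices in (1). Write $(p*w)_j=\sum_{i=0}^jp_iw_{j-i}$. Call a sequence $p\ge0$ *admissible* if $p_0=0$ and $p*w\le w$ entrywise. Thus $p*w$ is a part of the current objective that can be assembled from earlier objectives.

**An example.** Take the sliding window and models $u,v_1,\dots,v_T$. Model $u$ has loss $1/k$ on every frame. Model $v_t$ has loss $1-\varepsilon$ on frame $t$, loss $0$ on the $k-1$ preceding frames, and loss $1$ elsewhere. For $t\ge k$, we have $S_t(v_t)=1-\varepsilon$, while every other model has $S_t\ge1$. So online pays almost $1$ per frame, and offline pays at most $1/k$.

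**Theorem 1.** *For every stationary memory,*

$$
\rho(w)=\min_{p\text{ admissible}}\ \sum_{j\ge0}(w-p*w)_j .
$$

*In particular:*

1. *$\rho(w)=1$ if and only if $w$ is a renewal sequence, meaning that for some $p\ge0$ we have $w_j=\sum_{i=1}^jp_iw_{j-i}$ for all $j\ge1$.*
2. *If $K=\sum_jw_j<\infty$ and $\lambda=\limsup_j w_j^{1/j}$, then $(1-\lambda)K\le\rho(w)\le K$. Hence $\rho(w)=K$ whenever $w$ has finite support.*
3. *The convolution of a window of $k$ frames with $(\lambda^j)$ has ratio exactly $k$, for every $0<\lambda<1$.*

We prove this in Appendix A.

Kaluza (1928) proved that a positive sequence with $w_0=1$ and $w_j^2\le w_{j-1}w_{j+1}$ for all $j\ge1$ is a renewal sequence. So exponential weights, their mixtures, and power laws $(1+j)^{-a}$ with $a>0$ never lose. By part 2, cutting off such weights raises the ratio from $1$ to their total mass, however late the cut is made.

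**Remark on assumptions.** Strong convexity and temporal smoothness do not lower these ratios. Our examples have finitely many models and unique minimizers. Regard the models as the vertices of a standard simplex $\Theta$, let $x_t$ list their losses on frame $t$, and put $\ell_t(\theta)=\langle x_t,\theta\rangle+\frac\mu2\|\theta\|^2$. For small $\mu$, the minimizers in (1) are unchanged, and their losses move by $\mu/2$. Multiplying the losses by a constant gives any desired modulus of strong convexity. Replacing $\ell_t(\theta)$ by $\tau^2\ell_t(\theta/\tau)$ on $\tau\Theta$ preserves that modulus and the ratio, while multiplying $\|x_{t+1}-x_t\|$ by $\tau$.

### 4.2 Safe Memories

**Notations.** A memory $W$, now not necessarily stationary, is *safe* if $\mathrm{ON}\le\mathrm{OFF}$ for all $\Theta$, losses and choices in (1). Put $P=I-W^{-1}$ and $q_s=1-\sum_tP_{ts}$. Then $P$ is strictly lower triangular, and

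$$
S_t=\ell_t+\sum_{s<t}P_{ts}S_s. \tag{3}
$$

So $P_{ts}$ is the share of objective $s$ handed to time $t$, and $q_s$ is the share that is discarded.

**Theorem 2.** *(a) $W$ is safe if and only if $P\ge0$ and $q\ge0$ entrywise.*

*(b) Let $W$ be safe, and let every $\ell_t$ be differentiable and $\alpha$-strongly convex on $\mathbb R^d$. Run (1) on the noisy losses (2). Let $\bar\theta_t$ minimize the noiseless $S_t$, and let $u$ minimize $\sum_t\ell_t$. Then $\sum_tq_tK_t=T$, and*

$$
\mathrm{OFF}-\mathbb E\,\mathrm{ON}\ \ge\ \frac\alpha2\sum_{t=1}^Tq_tK_t\,\|\bar\theta_t-u\|^2-\frac{\sigma^2}{\alpha}\sum_{t=1}^T\frac1{K_t}.
$$

We prove this in Appendix B.

**Locality without bias.** In part (b), change in the video contributes only a nonnegative term, even though the oracle is fitted with labels. For $w_j=\lambda^j$, we have $q_tK_t\ge1-\lambda^t$ and $1/K_t\to1-\lambda$. So on a long video, up to start-up effects, online wins in expectation once the average of $\|\bar\theta_t-u\|^2$ exceeds $2\sigma^2(1-\lambda)/\alpha^2$.

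### 4.3 Finite Buffers

**Problem statement.** Suppose only $k$ frames can be stored, so that $W_{ts}=0$ for $t-s\ge k$. By Theorem 1, the only stationary choice that is safe at all video lengths uses the current frame alone. How much noise can a time-varying safe memory average away? Let $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 3.** *Let $W$ be safe with a buffer of $k$ frames. On the still video $\ell_t(\theta)=\frac\alpha2\|\theta\|^2$, training on the noisy losses gives*

$$
\mathbb E\,\mathrm{ON}\ \ge\ \frac{\sigma^2}{2\alpha}\cdot\frac{H_k}{k}\cdot T .
$$

*Equal weights with the buffer emptied every $k$ frames form a safe memory, which attains equality when $k$ divides $T$.*

We prove this in Appendix C. Once its window is full, the sliding window pays $\sigma^2/(2\alpha k)$ per frame on this video. Safety therefore costs exactly the factor $H_k$.

**A compromise.** For even $k$, split the video into blocks of $k/2$ frames. Train with equal weights on the previous block and the observed part of the current one. After the first block, every objective averages more than $k/2$ frames, so the harmonic factor disappears.

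This memory has ratio at most $2$. Inside a block, $S_t=S_{t-1}+\ell_t$, so $\min S_t\ge\min S_{t-1}+\ell_t(\theta_t)$. At the first frame of a block, $\min S_t\ge\ell_t(\theta_t)$. Hence the online loss on a block ending at frame $e$ is at most $S_e(u)$, for every $u$. Each frame occurs in at most two of these final objectives.

### 4.4 One Gradient Step per Frame

**Notations.** Let the losses be nonnegative and convex on $\mathbb R^d$, with $L$-Lipschitz gradients. Fix weights $a_0\ge\dots\ge a_{k-1}\ge0$ with sum $1$, and put $a_j=0$ for $j\ge k$. For $0<\gamma\le1/L$, the algorithm is

$$
\theta_t=\theta_{t-1}-\gamma\sum_ja_j\nabla\ell_{t-j}(\theta_{t-1}). \tag{4}
$$

With $a_j=1/k$, this is the update of Wang et al. (2025), with the full window gradient in place of a sampled batch. Let $F_m=\sum_{j<m}a_j$ be the weight on the latest $m$ frames, and define

$$
\Phi=\min_{m\ge1}\Big(\frac1{F_m}+\gamma Lm\Big).
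$$

**Theorem 4.** *(a) For every video and every $u\in\mathbb R^d$,*

$$
\mathrm{ON}\le45\,\Phi\,\Big(\sum_{t=1}^T\ell_t(u)+\frac{\|\theta_0-u\|^2}{2\gamma}\Big).
$$

*(b) For every sufficiently small $\omega>0$, there is a nonnegative, strongly convex, $L$-smooth function $\ell$ on $\mathbb R^2$ with the following property. If $\ell_t$ is $\ell$ rotated by the angle $t\omega$, then from every $\theta_0$,*

$$
\liminf_{T\to\infty}\ \mathrm{ON}/\mathrm{OFF}\ \ge\ \Phi/80 .
$$

We prove this in Appendix D.

**Window size.** For the sliding window,

$$
\max\{1,2\sqrt{\gamma Lk}\}\le\Phi\le2+2\sqrt{\gamma Lk}.
$$

The lower bound uses $F_m\le\min\{1,m/k\}$. For the upper bound, take $m=\min\{k,\lceil\sqrt{k/(\gamma L)}\,\rceil\}$. So the worst-case ratio is $\Theta(1+\sqrt{\gamma Lk})$. The constants are loose. At $k=16$, the window used by Wang et al., and $\gamma=1/L$, the example in (b) already has ratio above $1.45$.

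For general weights, the ratio stays bounded exactly when a constant fraction of the weight lies on the latest $O(1/(\gamma L))$ frames. For instance, $a_0\ge\frac12$ gives $\Phi\le3$ for every $k$.

## 5 Discussion

**Continual learning.** A replay buffer is often described by its size alone. In our setting, the eviction schedule can matter more. With the same $k$ slots, dropping one frame at a time gives ratio $k$, dropping half gives at most $2$, and dropping everything gives $1$.

**Additive regret.** Our ratios are compatible with additive bounds such as those of Wang et al. (2025) and Foster and Hart (2018). In the very smooth examples, both methods have small loss. For weights with a tiny last entry, the worst case may need losses of widely different sizes. The example for the flat window, however, has losses in $[0,1]$ and an additive gap approaching $1-1/k$ per frame.

**Scope.** These are worst-case statements, and we have not tested which memory is best on natural video. Theorems 1 and 2(a) allow any model class but require global minimization. Theorem 3 concerns a single weighted objective, so it does not cover averages of separately trained models. Theorem 4 requires convexity and exact gradients.

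## Appendix A. Proof of Theorem 1

**Lemma A.** *Let $\lambda=\limsup_j w_j^{1/j}$, which is at most $1$ because $w$ is bounded. Every admissible $p$ satisfies $\sum_ip_i\le\lambda$.*

**Proof of lemma.** For $0<z<1/\lambda$, the series $\hat w(z)=\sum_jw_jz^j$ converges. Put $\hat p(z)=\sum_ip_iz^i$. Admissibility gives $\hat p(z)\hat w(z)\le\hat w(z)$, so $\hat p(z)\le1$. If $\lambda=1$, let $z\uparrow1$. Otherwise take $z\ge1$. Since $p_0=0$, we get $z\sum_ip_i\le\hat p(z)\le1$. Now let $z\uparrow1/\lambda$. ∎

**Proof of theorem.** *Upper bound.* Let $p$ be admissible and $r=w-p*w$. Then $r\ge0$, $r_0=1$, and

$$
S_t-\sum_{i=1}^{t-1}p_iS_{t-i}=\sum_{j\ge0}r_j\ell_{t-j}. \tag{5}
$$

Write $m_t=\min S_t$. Evaluating (5) at $\theta_t$ gives $\ell_t(\theta_t)\le m_t-\sum_{i=1}^{t-1}p_im_{t-i}$. Put $c_s=1-\sum_{i\le T-s}p_i$, which is nonnegative by Lemma A. Sum over $t$, and then use (5) again. For every $u$,

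$$
\mathrm{ON}\le\sum_{s=1}^Tc_sm_s\le\sum_{s=1}^Tc_sS_s(u)=\sum_{t=1}^T\sum_jr_j\ell_{t-j}(u)\le\Big(\sum_jr_j\Big)\sum_{t=1}^T\ell_t(u).
$$

*Lower bound.* Here $K_t=w_0+\dots+w_{t-1}$. Let $\rho_t$ be the minimum of

$$
\sum_{j<t}(w-p*w)_j=K_t-\sum_{i=1}^{t-1}p_iK_{t-i}
$$

over $p_1,\dots,p_{t-1}\ge0$, with $p_0=0$ and $(p*w)_j\le w_j$ for $1\le j<t$. This linear program is feasible, and its constraints imply $p_i\le w_i$. Restricting a feasible vector shows that $1=\rho_1\le\rho_2\le\cdots$. By linear programming duality, there are $y_1,\dots,y_{t-1}\ge0$, depending on $t$, such that

$$
\sum_{j=1}^{t-1}w_jy_j=K_t-\rho_t,\qquad \sum_{j=i}^{t-1}w_{j-i}\,y_j\ge K_{t-i}\quad(1\le i<t). \tag{6}
$$

Fix $0<\varepsilon<1$ and let $\Theta=\{u,v_1,\dots,v_T\}$. Set $\ell_s(u)=1$ for all $s$, and

$$
\ell_s(v_t)=\begin{cases}y_{t-s},&s<t,\\ \rho_t-\varepsilon,&s=t,\\ K_s,&s>t.\end{cases}
$$

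By (6), $S_t(v_t)=K_t-\varepsilon$, and $S_s(v_t)\ge K_s$ for $s<t$. The latter inequality also holds for $s>t$, and $S_s(u)=K_s$. So $v_t$ is the unique minimizer of $S_t$. Thus $\mathrm{ON}=\sum_t(\rho_t-\varepsilon)$ and $\mathrm{OFF}\le T$. Letting $T\to\infty$ and $\varepsilon\to0$ gives $\rho(w)\ge\lim_t\rho_t$.

Since $0\le p_i\le w_i$, the optimal vectors of these programs have a coordinatewise convergent subsequence. Its limit $p$ is admissible, and every partial sum of $w-p*w$ is at most $\lim_t\rho_t$. Together with the upper bound, this proves the formula and shows that the minimum is attained.

*Consequences.* Since $r\ge0$ and $r_0=1$, we have $\sum_jr_j=1$ exactly when $r_j=0$ for all $j\ge1$. This is part 1. If $K<\infty$, then $\sum_jr_j=K(1-\sum_ip_i)$, so part 2 follows from Lemma A and the choice $p=0$.

In part 3, $K=k/(1-\lambda)$ and the decay rate is $\lambda$, so $\rho(w)\ge k$ by part 2. Taking $p_1=\lambda$ and all other $p_i=0$ makes $r$ the flat window, so $\rho(w)\le k$. ∎

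## Appendix B. Proof of Theorem 2

**Lemma B.** *Let $G_s=S_s-\min S_s$. For any memory, any real-valued losses and any $u$,*

$$
\sum_t\ell_t(u)-\sum_t\ell_t(\theta_t)=\sum_sq_sG_s(u)+\sum_{s<t}P_{ts}G_s(\theta_t).
$$

**Proof of lemma.** Write $m_s=\min S_s$. Summing (3) at $u$ gives $\sum_t\ell_t(u)=\sum_sq_s(m_s+G_s(u))$. Evaluating (3) at $\theta_t$ gives

$$
\ell_t(\theta_t)=m_t-\sum_{s<t}P_{ts}\big(m_s+G_s(\theta_t)\big).
$$

Sum over $t$ and subtract. ∎

**Proof of theorem.** (a) If $P\ge0$ and $q\ge0$, the right side of Lemma B is nonnegative, so $W$ is safe.

Conversely, let $\Theta=\{u,v_1,\dots,v_T\}$. Prescribe $G_s(v_s)=0$ and arbitrary positive values for every other $G_s(\theta)$. Define $\ell_t=G_t-\sum_sP_{ts}G_s+C$, with $C$ large enough that all losses are nonnegative. Then $S_t=G_t+CK_t$, so $\theta_t=v_t$ and the prescribed values are the true gaps. If $q_s<0$, take $G_s(u)$ large and all other positive values equal to $1$. If $P_{ts}<0$, do the same with $G_s(v_t)$. In both cases Lemma B gives $\mathrm{ON}>\sum_t\ell_t(u)$.

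(b) Summing (3) for the constant losses $\ell_t=1$ gives $\sum_tq_tK_t=T$.

Let $\tilde S_t=\sum_sW_{ts}\tilde\ell_s$. Apply Lemma B to the noisy losses, and use $\min\tilde S_t\le\tilde S_t(\bar\theta_t)$:

$$
\sum_t\tilde\ell_t(u)-\sum_t\tilde\ell_t(\theta_t)\ge\sum_tq_t\big(\tilde S_t(u)-\tilde S_t(\bar\theta_t)\big).
$$

The points $u$ and $\bar\theta_t$ are deterministic, and $S_t$ is $\alpha K_t$-strongly convex. Taking expectations,

$$
\mathrm{OFF}-\mathbb E\,\mathrm{ON}+\sum_t\mathbb E\langle\delta_t,\theta_t\rangle\ge\frac\alpha2\sum_tq_tK_t\|u-\bar\theta_t\|^2 .
$$

Let $\theta_t'$ minimize $\tilde S_t+\langle\delta_t,\cdot\rangle$. It is a Lipschitz function of $\delta_1,\dots,\delta_{t-1}$, so $\mathbb E\langle\delta_t,\theta'_t\rangle=0$. Since $\nabla\tilde S_t(\theta_t')=-\delta_t$, strong convexity gives $\|\theta_t-\theta_t'\|\le\|\delta_t\|/(\alpha K_t)$. Hence $\mathbb E\langle\delta_t,\theta_t\rangle\le\sigma^2/(\alpha K_t)$. ∎

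## Appendix C. Proof of Theorem 3

Let $A_t=\{s:W_{ts}>0\}$ and $N_t=|A_t|\le k$.

**Lemma C.** *For $1\le j\le k$ and $0\le n\le T$, at least $jn/k$ of the times $t\le n$ have $N_t\le j$.*

**Proof of lemma.** By Theorem 2, $P\ge0$. Since $W=\sum_{i\ge0}P^i$, we have $s\in A_t$ exactly when $s=t$ or a chain of positive entries of $P$ leads from $s$ to $t$. So $s\in A_t$ implies $A_s\subseteq A_t\cap[1,s]$. In particular, the $i$-th smallest element $s$ of $A_t$ has $N_s\le i$.

Now induct on $n$, starting from the trivial case $n=0$. If $N_n\le j$, count time $n$ and apply the hypothesis to $n-1$. If $N_n>j$, the $j$ smallest elements of $A_n$ all qualify, and they lie in $(n-k,n]$. Count them and apply the hypothesis to $\max\{n-k,0\}$. ∎

**Proof of theorem.** For $1\le N\le k$ we have $\frac1N=\frac1k+\sum_{j=N}^{k-1}\frac1{j(j+1)}$. By Lemma C,

$$
\sum_t\frac1{N_t}\ge\frac Tk+\sum_{j=1}^{k-1}\frac{jT/k}{j(j+1)}=\frac{TH_k}k .
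$$

On the still video, $\theta_t=\sum_sW_{ts}\delta_s/(\alpha K_t)$. Independence and the Cauchy–Schwarz inequality give

$$
\mathbb E\,\ell_t(\theta_t)=\frac{\sigma^2}{2\alpha}\cdot\frac{\sum_sW_{ts}^2}{K_t^2}\ge\frac{\sigma^2}{2\alpha N_t}.
$$

This proves the bound.

For the periodically emptied buffer, $P_{t,t-1}=1$ when $t-1$ and $t$ lie in the same block, and all other entries of $P$ vanish. So it is safe. Its positive weights are equal and $N_t$ cycles through $1,\dots,k$. Both inequalities are therefore equalities when $k$ divides $T$. ∎

## Appendix D. Proof of Theorem 4

Put $h=\gamma L\le1$. In this appendix, $S_t=\sum_ja_j\ell_{t-j}$. We use two standard inequalities. The second rests on the self-bounding property of smooth losses (see Srebro, Sridharan and Tewari, 2010).

**Lemma D.** *For all $t\ge1$ and all $v,v'$,*

$$
S_t(\theta_t)\le S_t(v)+\frac{\|\theta_{t-1}-v\|^2-\|\theta_t-v\|^2}{2\gamma}, \tag{7}
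$$

$$
\ell_t(v)\le2\ell_t(v')+L\|v-v'\|^2. \tag{8}
$$

**Proof of lemma.** Let $g=\nabla S_t(\theta_{t-1})$. Smoothness and convexity give

$$
S_t(\theta_t)\le S_t(\theta_{t-1})-\tfrac\gamma2\|g\|^2\le S_t(v)+\langle g,\theta_{t-1}-v\rangle-\tfrac\gamma2\|g\|^2,
$$

which is (7). Nonnegativity and smoothness give $\|\nabla\ell_t(v')\|^2\le2L\ell_t(v')$. Hence $\langle\nabla\ell_t(v'),v-v'\rangle\le\ell_t(v')+\frac L2\|v-v'\|^2$, and smoothness gives (8). ∎

**Proof of part (a).** Set $\ell_t=0$ for $t>T$ and keep running (4). The iterates are eventually constant, so all sums below are finite. Let $Z=\sum_{t\ge1}S_t(\theta_t)$. Summing (7) with $v=u$,

$$
Z\le\sum_t\ell_t(u)+\frac{\|\theta_0-u\|^2}{2\gamma}. \tag{9}
$$

For $k=1$ we have $\mathrm{ON}=Z$, which gives the factor $1$ in Table 1. In general, we show that $\mathrm{ON}\le45\Phi Z$.

Let $n\ge0$ be the largest integer with $hnF_n\le\frac1{10}$, and put

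$$
D=\max_{0\le i\le n}\ \sum_{t\ge0}\|\theta_{t+i}-\theta_t\|^2 .
$$

First we bound the online loss using $D$. By (8), $\ell_t(\theta_t)\le2\ell_t(\theta_{t+j})+L\|\theta_{t+j}-\theta_t\|^2$. Multiply by $a_j$, sum over $t\ge1$ and $0\le j\le n$, and divide by $F_{n+1}$:

$$
\mathrm{ON}\le\frac{2Z}{F_{n+1}}+LD. \tag{10}
$$

Next we bound $D$. Sum (7) over the times $t+1,\dots,t+i$ with $v=\theta_t$, and use nonnegativity:

$$
\|\theta_{t+i}-\theta_t\|^2\le2\gamma\sum_{r=1}^iS_{t+r}(\theta_t).
$$

The weights are nonincreasing, so $S_{t+r}\le S_t+\sum_{j<r}a_j\ell_{t+r-j}$, where $S_0=0$. Bound each $\ell_{t+r-j}(\theta_t)$ by (8) with $v'=\theta_{t+r-j}$. For $r\le n$ this gives

$$
\sum_{t\ge0}S_{t+r}(\theta_t)\le Z+F_n(2\,\mathrm{ON}+LD).
$$

By the choice of $n$, we obtain $LD\le2hnZ+\frac15(2\,\mathrm{ON}+LD)$. That is, $LD\le\frac52hnZ+\frac12\mathrm{ON}$. Substituting in (10),

$$
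\mathrm{ON}\le\Big(\frac4{F_{n+1}}+5hn\Big)Z .
$$

Let $m$ attain the minimum defining $\Phi$. If $m\le n$, then $hn\le1/(10F_m)$, so the bracket is at most $4.5/F_m$. If $m>n$, maximality of $n$ gives $1/F_{n+1}<10h(n+1)\le10hm$, so the bracket is at most $45hm$. With (9), this proves (a). ∎

**Proof of part (b).** We make the iterates travel around the unit circle, trailing a rotating half-plane on which one term of the loss vanishes. The origin belongs to all these half-planes and serves as the offline model.

*Parameters.* Let $m\ge1$ be the least integer with $h(F_1+\dots+F_{m+1})>1$. Then $h(F_1+\dots+F_m)\le1$, by minimality if $m\ge2$ and because $hF_1\le1$ if $m=1$. Nonincreasing weights give $F_i\ge iF_{m+1}/(m+1)$ for $i\le m+1$. Thus $hmF_{m+1}\le2$, and

$$
\Phi\le\frac1{F_{m+1}}+h(m+1)\le\frac5{F_{m+1}}. \tag{11}
$$

Put $g_j=\max\{m+1-j,0\}$, $M_1=\sum_ja_jg_j$ and $M_2=\sum_ja_jg_j^2$. Then

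$$
M_1=F_1+\dots+F_{m+1}>1/h,\qquad M_1\le M_2\le(m+1)^2F_{m+1}\le4m^2F_{m+1}.
$$

Set $c=1/(\gamma M_1)<L$ and $\varepsilon=cM_2\omega^2$.

*The video.* Identify $\mathbb R^2$ with $\mathbb C$. For a point $b$ chosen below, define

$$
\ell(\theta)=\frac c2\max\{-\operatorname{Im}(e^{-\mathrm im\omega}\theta),0\}^2+\frac\varepsilon2|\theta-b|^2,\qquad \ell_t(\theta)=\ell(e^{-\mathrm it\omega}\theta).
$$

These losses are nonnegative, $\varepsilon$-strongly convex and $(c+\varepsilon)$-smooth. Take $\omega$ small enough that $c+\varepsilon\le L$ and $(m+k)\omega<\pi$. Differentiating at $\theta=e^{\mathrm i(t-1)\omega}$ gives, for $0\le j<k\le t$,

$$
-\frac{\nabla\ell_{t-j}(\theta)}{\theta}=\mathrm ic\,e^{\mathrm ig_j\omega}\sin(g_j\omega)+\varepsilon\big(be^{\mathrm i(1-j)\omega}-1\big).
$$

Let $A=\sum_ja_je^{\mathrm i(1-j)\omega}$. The orbit $\theta_t=e^{\mathrm it\omega}$ satisfies (4) for all $t\ge k$ exactly when

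$$
\frac{e^{\mathrm i\omega}-1}\gamma=\mathrm ic\sum_ja_je^{\mathrm ig_j\omega}\sin(g_j\omega)+\varepsilon(bA-1). \tag{12}
$$

Since $A\to1$ as $\omega\to0$, this equation determines $b$ for small $\omega$.

Because $1/\gamma=cM_1$, the left side of (12) is $\mathrm icM_1\omega-\frac12cM_1\omega^2+O(\omega^3)$. The first term on the right is $\mathrm icM_1\omega-cM_2\omega^2+O(\omega^3)$. The terms of order $\omega$ cancel. Dividing by $\varepsilon$ shows that, as $\omega\to0$,

$$
b\to b_0=2-\frac{M_1}{2M_2}\in[\tfrac32,2).
$$

*The ratio.* For $t\ge k$, the update (4) is a contraction with factor $1-\gamma\varepsilon$. So from any $\theta_0$ we have $|\theta_t-e^{\mathrm it\omega}|\to0$, and $\mathrm{ON}/T\to\ell(1)$. Also $\mathrm{OFF}\le T\ell(0)$. Hence

$$
\liminf_{T\to\infty}\frac{\mathrm{ON}}{\mathrm{OFF}}\ge\frac{\ell(1)}{\ell(0)}=\frac{c\sin^2(m\omega)+\varepsilon|1-b|^2}{\varepsilon|b|^2}.
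$$

As $\omega\to0$, the right side tends to

$$
\frac{m^2/M_2+(b_0-1)^2}{b_0^2}>\frac{m^2}{4M_2}\ge\frac1{16F_{m+1}}\ge\frac\Phi{80},
$$

where the last step is (11). The first inequality is strict, so (b) holds for all sufficiently small $\omega$. ∎

For the flat window with $k=16$ and $h=1$, the construction has $m=5$, $M_1=21/16$, $M_2=91/16$ and $b_0=49/26$. The limit above then exceeds $1.45$.
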